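\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\cond}{\,|\,}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{The Implicit Metropolis-Hastings Bound\\ from the Balance Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit Metropolis-Hastings algorithm accepts or rejects proposals with a learned discriminator.
Neklyudov, Egorov and Vetrov proved that the loss of this discriminator controls the total variation distance from the stationary distribution of the chain to the target.
We give a one-page proof of their theorem, based on the inequality $\log z\le z-1$ and the equation that defines stationarity.
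The proof also gives more: it controls the KL divergence, and it lowers the constant from $(4+2b)/(3\eps^2b^3)$ to $1/(2b\eps)$, where $\eps$ is the minorization constant of the proposal and $b$ is the lower limit of the discriminator.
A three-state example shows that the new constant has the optimal order.
\end{abstract}

\section{Introduction}

Many generative models, such as GANs \citep{goodfellow}, produce samples but give no access to a density.
Their output can be corrected by a discriminator that estimates a density ratio, which is then used for rejection sampling \citep{azadi} or in a Metropolis-Hastings test \citep{nek18,turner}.
A trained discriminator is inexact, so the corrected sampler is still biased.

\citet{nek19} bounded this bias in terms of the training loss, for independent and Markov proposals alike.
Their proof, the only one we know of, is a perturbation argument of the kind common in approximate MCMC \citep{korattikara,rudolf}.
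It estimates the error of a single step, accumulates it along the chain, and converts the result into the loss by a specially proved extension of Pinsker's inequality.

In this work, we compare the loss with the stationary distribution directly.
Our starting point is that the loss, up to an additive constant, is the mean of a nonnegative function of the violation of detailed balance.
Once the integrand is nonnegative, the theorem follows by decreasing weights and dropping terms.
The splitting that produces these terms comes from stochastic thermodynamics \citep{esposito,ge}; Section~\ref{sec:ep} says what we borrow.

The paper makes the following contributions.
\begin{itemize}
\item We give a short proof of the bound of \citet{nek19}, with no additional assumptions, with a smaller constant, and for the KL divergence (Sections~\ref{sec:loss}--\ref{sec:kernel}).
\item We recover their optimal discriminator without differentiation, as well as their cross-entropy bounds (Sections~\ref{sec:opt} and~\ref{sec:ce}).
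\item We show that the dependence of our constant on $b$ and $\eps$ is optimal in general, and that it disappears for the usual independent sampler (Section~\ref{sec:ex}).
\end{itemize}

\section{Background}

\subsection{The implicit Metropolis-Hastings algorithm}

All densities refer to a $\sigma$-finite measure $dx$ on the state space, for instance the Lebesgue measure on $\mathbb{R}^D$ or on a compact subset of it.
All functions are measurable, and $\norm{\alpha-\beta}_{TV}=\frac12\int|\alpha-\beta|$.

We are given a target density $p(x)$, a proposal density $q(y\cond x)$ and a discriminator $d(x,y)$.
Throughout, we assume that for some $\eps,b>0$ and some probability density $\nu$,
\begin{equation}
q(y\cond x)>0,\qquad q(y\cond x)\ge\eps\nu(y),\qquad b\le d(x,y)\le1\qquad\forall x,y.
\label{eq:assume}
\end{equation}
These are the assumptions of \citet{nek19}, without continuity.
They force $\eps,b\le1$.

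From the point $x$, the algorithm draws $y\sim q(y\cond x)$ and moves there with probability $\min\{1,d(y,x)/d(x,y)\}$.
The density of accepted moves and the acceptance rate are therefore
\[
k(y\cond x)=q(y\cond x)\min\bigg\{1,\frac{d(y,x)}{d(x,y)}\bigg\},\qquad a(x)=\int k(y\cond x)\,dy,
\]
and the transition kernel is $t(dy\cond x)=k(y\cond x)\,dy+(1-a(x))\,\delta_x(dy)$.
From \eqref{eq:assume} and the identity $\min\{1,s\}/\min\{1,1/s\}=s$, we have
\begin{equation}
b\eps\,\nu(y)\le k(y\cond x)\le q(y\cond x),\qquad
\frac{k(x\cond y)}{k(y\cond x)}=\frac{q(x\cond y)\,d(x,y)}{q(y\cond x)\,d(y,x)}.
\label{eq:k}
\end{equation}

The next proposition is Doeblin's classical theorem \citep[cf.][Theorem 8]{roberts}, with the definition of stationarity written out for this kernel.

\begin{proposition}\label{th:doeblin}
The chain has a unique stationary distribution $t_\infty$ and converges to it from any initial distribution.
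This distribution has a density that is positive almost everywhere and satisfies the balance equation
\begin{equation}
\int t_\infty(y)\,k(x\cond y)\,dy=t_\infty(x)\,a(x)\qquad\text{for almost all }x.
\label{eq:balance}
\end{equation}
\end{proposition}
Appendix~\ref{app:doeblin} recalls the proof.

\subsection{The known upper bound}

Let $\mean$ denote the expectation over $x\sim p(x)$, $y\sim q(y\cond x)$.
Define
\[
L(d)=\mean\bigg[\log\frac{d(y,x)}{d(x,y)}+\frac{d(y,x)}{d(x,y)}\bigg],\qquad
K=\KL\big(q(y\cond x)p(x)\,\big\Vert\,q(x\cond y)p(y)\big),
\]
and put $\Delta=L(d)-1+K$.
The loss $L(d)$ is finite, and $K\in[0,\infty]$ does not depend on the discriminator.
The main theorem of \citet{nek19} is
\begin{equation}
\norm{t_\infty-p}_{TV}^2\le\frac{4+2b}{3\eps^2b^3}\,\Delta.
\label{eq:old}
\end{equation}
Its proof chains together a contraction estimate for consecutive steps, a bound on the first step by a distance on pairs $(x,y)$, a Pinsker inequality for unnormalized functions, and a bound on the normalizing constant.
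Our derivation uses none of these four estimates, and the intermediate distances do not appear in it.

\subsection{Entropy production}
\label{sec:ep}

For a jump process with rates $k$ and current law $p$, the integral on the right of \eqref{eq:step1} below is known as the \emph{entropy production}.
It splits into two nonnegative parts, called adiabatic and nonadiabatic \citep{esposito,ge}, an idea that builds on \citet{hatano}.
Section~\ref{sec:rev} is this splitting.
Section~\ref{sec:kernel} is a modified log-Sobolev inequality in the sense of \citet{bobkov}, and it reflects the known fact that minorization makes relative entropy contract \citep{delmoral,raginsky}.
For reversible finite networks, \citet{chen} combine such an inequality with Pinsker's to bound an error by the entropy production.

What we add is the link between the discriminator loss and the entropy production, and the resulting proof of \eqref{eq:old}.
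We assume no result from these works, since both steps take only a few lines.

\section{The Upper Bound from the Balance Equation}

In this section, we bound $\Delta$ from below in three steps.
Each step uses the nonnegativity of one function,
\[
\phi(z)=z-1-\log z\ge0,\qquad z>0.
\]
If $K=\infty$, then $\Delta=\infty$ and there is nothing to prove, so let $K<\infty$.
Then $p>0$ almost everywhere.
Indeed, since $q>0$, the set $\{p(x)>0,\ p(y)=0\}$ would otherwise have positive mass under $q(y\cond x)p(x)$ and zero mass under $q(x\cond y)p(y)$.
Hence all ratios below are positive and finite almost everywhere.

\subsection{Dealing with the loss}
\label{sec:loss}

Start the chain from $p$, and compare the flow from $y$ to $x$ with the flow from $x$ to $y$.
By \eqref{eq:k}, their ratio is
\[
u(x,y)=\frac{p(y)\,k(x\cond y)}{p(x)\,k(y\cond x)}
=\frac{p(y)\,q(x\cond y)}{p(x)\,q(y\cond x)}\cdot\frac{d(x,y)}{d(y,x)}.
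\]
The second expression gives
\[
\mean[-\log u]=K+\mean\log\frac{d(y,x)}{d(x,y)},\qquad
\mean\,u=\iint p(y)q(x\cond y)\frac{d(x,y)}{d(y,x)}\,dx\,dy=\mean\,\frac{d(y,x)}{d(x,y)},
\]
where the last equality swaps the names of $x$ and $y$.
Adding the two, and then using $q\ge k$, we get
\begin{equation}
\Delta=\mean\,\phi(u)\ \ge\ \iint p(x)k(y\cond x)\,\phi(u)\,dx\,dy.
\label{eq:step1}
\end{equation}

\subsection{Dealing with non-reversibility}
\label{sec:rev}

Put $h=p/t_\infty$ and factor $u=vw$, where
\[
v=\frac{h(y)}{h(x)},\qquad w=\frac{t_\infty(y)\,k(x\cond y)}{t_\infty(x)\,k(y\cond x)}.
\]
The factor $v$ measures the bias.
The factor $w$ equals $1$ for a reversible chain, and we now remove it in general.
By the definition of $\phi$,
\begin{equation}
\phi(vw)=\phi(v)+\phi(w)+(1-w-v+vw).
\label{eq:product}
\end{equation}
Multiplied by $p(x)k(y\cond x)$, the last bracket becomes
\[
p(x)k(y\cond x)\;-\;h(x)t_\infty(y)k(x\cond y)\;-\;h(y)t_\infty(x)k(y\cond x)\;+\;p(y)k(x\cond y).
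\]
The first of these four products integrates over $y$ to $p(x)a(x)$.
So does the second, by the balance equation \eqref{eq:balance}.
The remaining two are the same products with $x$ and $y$ swapped.
Thus all four have the same finite double integral $\int p(x)a(x)\,dx\le1$, and the bracket contributes zero.
Dropping $\phi(w)\ge0$ from \eqref{eq:product}, we get
\begin{equation}
\iint p(x)k(y\cond x)\,\phi(u)\,dx\,dy\ \ge\ \iint p(x)k(y\cond x)\,\phi(v)\,dx\,dy.
\label{eq:step2}
\end{equation}

\subsection{Dealing with the kernel}
\label{sec:kernel}

Fix $y$.
Since $\int p/h=1$ and $\int p\log h=\KL(p\Vert t_\infty)$,
\begin{equation}
\int p(x)\,\phi\bigg(\frac{h(y)}{h(x)}\bigg)dx=\phi(h(y))+\KL(p\Vert t_\infty).
\label{eq:inner}
\end{equation}
Using $k(y\cond x)\ge b\eps\nu(y)$ and dropping $\phi(h(y))\ge0$, we get
\begin{equation}
\iint p(x)k(y\cond x)\,\phi(v)\,dx\,dy\ \ge\ b\eps\int\nu(y)\int p(x)\,\phi(v)\,dx\,dy\ \ge\ b\eps\,\KL(p\Vert t_\infty).
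\label{eq:step3}
\end{equation}

Together, \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} say that $\Delta\ge b\eps\,\KL(p\Vert t_\infty)$.
The ordinary Pinsker inequality, $2\norm{\alpha-\beta}_{TV}^2\le\KL(\alpha\Vert\beta)$ for probability densities $\alpha$ and $\beta$ \citep[Lemma 2.5]{tsybakov}, completes the proof of the final bound.

\begin{theorem}\label{th:main}
Under assumptions \eqref{eq:assume},
\[
\norm{t_\infty-p}_{TV}^2\ \le\ \frac12\,\KL(p\Vert t_\infty)\ \le\ \frac{\Delta}{2b\eps}.
\]
\end{theorem}
The constant in \eqref{eq:old} is larger by the factor $(8+4b)/(3\eps b^2)\ge4$, so Theorem~\ref{th:main} implies \eqref{eq:old}.
For \eqref{eq:old} alone, even Pinsker's inequality can be replaced by Cauchy--Schwarz (Appendix~\ref{app:cs}).

\subsection{When the bound vanishes}
\label{sec:opt}

The function $\phi$ vanishes only at $1$.
For $K<\infty$, the identity $\Delta=\mean\,\phi(u)$ therefore shows that $L(d)\ge1-K$, with equality if and only if
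\[
\frac{d(x,y)}{d(y,x)}=\rho(x,y):=\frac{q(y\cond x)\,p(x)}{q(x\cond y)\,p(y)}\qquad\text{almost everywhere.}
\]
In that case $t_\infty=p$ by Theorem~\ref{th:main}.
If $\rho$ takes values in $[b,1/b]$, the admissible discriminator $d=\min\{1,\rho\}$ attains the equality.

\subsection{Cross-entropy losses}
\label{sec:ce}

The passage to the cross-entropy is that of \citet{nek19}.
Since $b\le d\le1$, we have $L(d)\le\mean[-\log d(x,y)]+1/b$.
The expectation on the right is at most the Markov cross-entropy
\[
H=\mean[-\log d(x,y)-\log(1-d(y,x))].
\]
For an independent proposal $q(y)$ and $d(x,y)=D(x)(1-D(y))$, the same expectation equals the binary cross-entropy
\[
H=-\mean_{x\sim p}\log D(x)-\mean_{y\sim q}\log(1-D(y)).
\]
With either choice of $H$, Theorem~\ref{th:main} gives their bound with the new constant:
\[
\norm{t_\infty-p}_{TV}^2\le\frac{1}{2b\eps}\Big(H+\frac1b-1+K\Big).
\]

\section{Examples}
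\label{sec:ex}

We now examine the factor $1/(b\eps)$ for the two kinds of proposals.
The proof of Theorem~\ref{th:main} does not depend on this section.

\subsection{Independent proposals}

Let $q(y\cond x)=q(y)$ and $d(x,y)=D(x)(1-D(y))$, as in \citet{nek18} and \citet{turner}, and let $K<\infty$.
By \eqref{eq:assume}, the function $qD/(1-D)$ is integrable, and by \eqref{eq:k} it satisfies detailed balance for $k$.
It is therefore proportional to $t_\infty$, and $w=1$.
Hence $\Delta=\mean\,\phi(v)$, and \eqref{eq:inner} gives the exact formula
\[
\Delta=\KL(p\Vert t_\infty)+\int q(y)\,\phi(h(y))\,dy.
\]
For this sampler $\norm{t_\infty-p}_{TV}^2\le\Delta/2$, however small $b$ is.

\subsection{Markov proposals}

In general, neither $b$ nor $\eps$ can be removed.

\begin{proposition}\label{th:sharp}
For any $b\in(0,1/2]$ and $\eps\in(0,1/3]$, there are $p$, $q$, $d$ on a three-point space that satisfy \eqref{eq:assume} and
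\[
\norm{t_\infty-p}_{TV}^2\ \ge\ \frac{\Delta}{32\,b\eps}\ >\ 0.
\]
\end{proposition}
The construction is in Appendix~\ref{app:sharp}.
In this range of parameters, the constant $1/(2b\eps)$ of Theorem~\ref{th:main} is thus within a factor of $16$ of the best possible.

\section{Conclusion}

Up to an additive constant, the discriminator loss of the implicit Metropolis-Hastings algorithm is the mean of $\phi(u)$, where $u$ is the ratio of backward to forward flow.
The balance equation lets us replace $u$ by $h(y)/h(x)$, and minorization turns the resulting integral into a KL divergence.
This proves the theorem of \citet{nek19} with a constant of optimal order.

\appendix

\section{Proof of Proposition \ref{th:doeblin}}
\label{app:doeblin}

Put $\gamma=b\eps$.
By \eqref{eq:k}, $R(dy\cond x)=t(dy\cond x)-\gamma\nu(y)\,dy$ is a nonnegative kernel of total mass $1-\gamma$.
One step of the chain sends a distribution $\mu$ to $\gamma\nu+\mu R$, so $n$ steps send it to
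\[
\gamma\sum_{j<n}\nu R^j+\mu R^n.
\]
The last term has mass $(1-\gamma)^n$.
Hence, for every $\mu$, these distributions converge in total variation to the distribution $t_\infty=\gamma\sum_{j\ge0}\nu R^j$.
It satisfies $t_\infty=\gamma\nu+t_\infty R$, so it is stationary, and the convergence makes it the only stationary distribution.

The kernel $t$ preserves absolute continuity, and so does $R\le t$.
Thus $t_\infty$ has a density.
In terms of this density, stationarity reads
\[
t_\infty(x)=\int t_\infty(y)k(x\cond y)\,dy+(1-a(x))\,t_\infty(x)
\]
for almost all $x$, which is \eqref{eq:balance}.
The right side is positive because $k>0$.

\section{Avoiding Pinsker's inequality}
\label{app:cs}

We have $\phi(z)=(1-\sqrt z)^2+2\phi(\sqrt z)\ge(1-\sqrt z)^2$ and $\int(\sqrt p+\sqrt{t_\infty})^2\le4$.
For $p>0$ almost everywhere, the Cauchy--Schwarz inequality then gives
\[
\norm{t_\infty-p}_{TV}^2\le\int\big(\sqrt p-\sqrt{t_\infty}\big)^2\le\int p\,\phi(t_\infty/p)=\KL(p\Vert t_\infty).
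\]
The resulting constant $1/(b\eps)$ is still at most half of the constant in \eqref{eq:old}.

\section{Proof of Proposition \ref{th:sharp}}
\label{app:sharp}

Take the states $0,1,2$ with the counting measure.
Put $\gamma=b\eps\le1/6$ and $m=1/(2+3\gamma)\ge2/5$.
With rows indexed by $x$ and columns by $y$, let
\[
p=m\,(3\gamma,\,1,\,1),\qquad
q(y\cond x)=\begin{pmatrix}1/3&1/3&1/3\\ \eps&1-\eps-\gamma&\gamma\\ \eps&\gamma&1-\eps-\gamma\end{pmatrix},\qquad
d(x,y)=\begin{pmatrix}1&b&b\\ 1&1&1\\ 1&1/2&1\end{pmatrix}.
\]
Then \eqref{eq:assume} holds with $\nu=(1,0,0)$.
For $i=1,2$, the accepted moves have probabilities
\[
k(i\cond0)=\tfrac13,\qquad k(0\cond i)=\gamma,\qquad k(2\cond1)=\tfrac\gamma2,\qquad k(1\cond2)=\gamma.
\]
So $u(1,2)=2$, $u(2,1)=1/2$, and $u=1$ for all other pairs.
By the identity in \eqref{eq:step1},
\[
\Delta=m\gamma\big(\phi(2)+\phi(1/2)\big)=\frac{m\gamma}{2}.
\]
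The distribution $m\,(3\gamma,\,6/5,\,4/5)$ is stationary: at the states $0,1,2$, the inflow and the outflow both equal $2m\gamma$, $\frac95m\gamma$, $\frac85m\gamma$, respectively.
Therefore
\[
\norm{t_\infty-p}_{TV}^2=\frac{m^2}{25}=\frac{2m}{25}\cdot\frac{\Delta}{\gamma}\ \ge\ \frac{4}{125}\cdot\frac{\Delta}{\gamma}\ \ge\ \frac{\Delta}{32\,b\eps}.
\]

\end{document}
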